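\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{A Cube-Root Law for the Nonconvex Newton Method\\ at Flat and Degenerate Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonconvex Newton method of Paternain, Mokhtari and Ribeiro preconditions the gradient with a truncated absolute value of the Hessian. It leaves a nondegenerate saddle at a rate that does not depend on the function, but only within a neighborhood that shrinks as the saddle flattens. We ask which function-independent rate survives on a neighborhood of fixed size and at degenerate saddles. We prove that near every critical point $x_c$ of every real analytic function, the Newton decrement $\lambda$ of the absolute Hessian satisfies $|f-f(x_c)|\le\lambda^{3/2}$. The exponent is optimal. A variant of the method that truncates the Hessian at the level of the decrement and tries three step sizes therefore leaves any analytic saddle from depth $\eps$ in $o(\eps^{-1/3})$ iterations. Its bounded runs converge with an objective error of $o(k^{-3})$, where the corresponding exponent for cubic regularization is $2$. Neither exponent can be improved within a class of descent methods that contains the usual line search, trust region and regularized Newton methods. On rank-one matrix factorization with eigengap $\gamma$, the worst-case cost of passing the last saddle is of order $\gamma^{-1/3}$.
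\end{abstract}

\section{Introduction}
Much of the appeal of Newton's method is that its local rate is the same for all nondegenerate problems. Paternain, Mokhtari and Ribeiro \cite{pmr} showed that this property has a counterpart at saddle points. Their nonconvex Newton (NCN) method replaces each eigenvalue of the Hessian by its absolute value and raises those that fall below a threshold $m$. Near a nondegenerate saddle, once the unstable part of the gradient is large enough, it grows by a factor of at least $3/2$ per iteration regardless of the condition number.

The condition number does determine where this statement applies. If $\xi$ is the smallest modulus of an eigenvalue at the saddle, the escape is followed until the gradient is of order $\xi^2$, in a region of radius $O(\xi)$. The region is small when the saddle is flat and it disappears when the saddle is degenerate. Both cases are common in the problems that motivate NCN. A small eigengap produces a flat saddle in matrix factorization, and the origin is a degenerate saddle in tensor decomposition and in deep linear networks.

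This paper asks whether the absolute Hessian gives any function-independent rate once nondegeneracy is given up. It does, and the rate is a cube root. The reason is an inequality that makes no reference to an algorithm:

\begin{itemize}
\item[(i)] Let $\lambda^2=\nabla f^\top|\nabla^2f|^{-1}\nabla f$. Every critical point $x_c$ of a real analytic function has a neighborhood in which
\begin{equation}\label{eq:headline}
|f(x)-f(x_c)|\le\lambda(x)^{3/2}.
\end{equation}
The exponent $3/2$ cannot be increased; see Theorem \ref{thm:ineq}.
\end{itemize}

\noindent For comparison, the exponent in the \L ojasiewicz inequality $\|\nabla f\|\ge c|f-f(x_c)|^\vartheta$ depends on the singularity and can be arbitrarily close to $1$. When the gradient is measured with the absolute Hessian, the exponent is always below $2/3$. The inequality remains true when the Hessian is truncated at the level of the decrement itself, and this truncation is large enough to guarantee a decrease of order $\lambda^2$ along the Newton line. We obtain the following:

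\begin{itemize}
\item[(ii)] The resulting method uses one gradient and one Hessian per iteration. Started at depth $\eps$ below any saddle of an analytic function, it spends $o(\eps^{-1/3})$ iterations in a fixed neighborhood of that saddle. Its bounded runs converge with an objective error of $o(k^{-3})$; see Theorem \ref{thm:rate}. A bound of order $\eps^{-1/3}$ also holds uniformly over compact analytic families, such as polynomials of a given degree with bounded coefficients; see Theorem \ref{thm:uniform}.

\item[(iii)] The cube root is optimal among methods that satisfy a standard sufficient decrease condition. In particular, NCN needs $\Omega(\kappa^{1/3})$ iterations, for every choice of $m$, to move a fixed distance from a saddle of condition number $\kappa$ in the factorization of a $2\times2$ matrix; see Theorem \ref{thm:lower}. Theorem \ref{thm:mf} gives a matching upper bound for our method in every dimension.
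\end{itemize}

\subsection{Related work}
Taking absolute values of eigenvalues is a classical modification of Newton's method \cite{nw} that was popularized for machine learning in \cite{dauphin}. After the analysis in \cite{pmr}, variants with a gradient-dependent regularization were studied in \cite{truong} and in \cite{sb}. The latter attains the complexity $O(\eps^{-3/2})$ of cubic regularization \cite{np} for approximate second-order stationarity.

Rates at degenerate critical points are usually derived from the \L ojasiewicz inequality \cite{loj,ab}. For $\vartheta$ close to $1$, the objective error is $O(k^{-1/(2\vartheta-1)})$ for gradient descent and $O(k^{-2/(3\vartheta-2)})$ for cubic regularization \cite{zwl}. It is $O(k^{-p/((p+1)\vartheta-p)})$ for regularized Taylor methods of order $p$; see, e.g., \cite{nn}. The rates that hold for all analytic functions are thus $k^{-1}$, $k^{-2}$ and $k^{-p}$, although particular singularities allow much faster convergence \cite{ddj}. We obtain the third-order rate by a search along one Newton direction. Third-order methods can also be emulated by finite differences, at the price of $n$ additional Hessians for each tensor that is formed \cite{dg}. For convex functions it is known that second-order methods benefit from third-order smoothness \cite{superfast}. The closest result of this kind is the rate $O(k^{-3})$ for a Newton method regularized by $\|\nabla f\|^{2/3}$ \cite{dmn}. These convex analyses use convexity to bound the third derivative by the Hessian.

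Our proofs borrow three ideas. Following the curve on which a slope is smallest within each level set is the talweg argument of \cite{kurdyka,dk}. Bounding the set of near-critical values is the subject of Yomdin's quantitative Sard theorem \cite{yomdin}. Trying steps of both signs to cancel a third derivative is a device from \cite{cdhs}. To our knowledge, neither \eqref{eq:headline} nor its uniform version, Proposition \ref{prop:sard}, has been observed before.

That curved valleys slow down descent methods has been known since Rosenbrock \cite{rosenbrock}. Jarre \cite{jarre} used such a valley to prove a lower bound that is exponential in the dimension, and \cite{cgt} gives lower bounds for a broad class of second-order methods on functions with H\"older continuous Hessians. Our lower bounds concern explicit analytic functions of two variables.

\section{Self-Truncated Nonconvex Newton Method}\label{sec:method}
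We consider the minimization of $f:\R^n\to\R$ and write $g=\nabla f(x)$ and $H=\nabla^2f(x)$. If $H=Q\Lambda Q^\top$ is an eigendecomposition, $|H|$ is obtained by replacing each $\Lambda_{ii}$ with $|\Lambda_{ii}|$, and $|H|_m$ by replacing it with $\max\{|\Lambda_{ii}|,m\}$. The matrix $|H|_m^{-1}$ is the positive definite truncated (PT) inverse of \cite{pmr}. NCN fixes $m>0$ and moves along $d=-|H|_m^{-1}g$. It backtracks from $\eta=1$ until $f(x+\eta d)\le f(x)-\alpha\eta\, g^\top|H|_m^{-1}g$, where $\alpha\in(0,1/2)$. The quantity that appears in this test is our main object.

\begin{definition}[PT-decrement]
For $m>0$ let $\lambda_m(x)=(g^\top|H|_m^{-1}g)^{1/2}$, and let $\lambda(x)=\sup_{m>0}\lambda_m(x)\in[0,\infty]$. Given $\sigma>0$ and a point with $g\ne0$, the self-truncated decrement $\nu_\sigma(x)$ is the unique $\nu>0$ such that
\begin{equation}\label{eq:self}
\nu=\lambda_m(x),\qquad m=\sqrt\sigma\,\nu .
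\end{equation}
At critical points we set $\nu_\sigma(x)=0$.
\end{definition}

The solution exists and is unique because $\lambda_m(x)$ is positive, continuous and nonincreasing in $m$. For $\ell>0$ we have $\nu_\sigma(x)\le\ell$ if and only if $\lambda_{\sqrt\sigma\ell}(x)\le\ell$, and the same holds with strict inequalities. Hence $\nu_\sigma(x)$ is continuous in $x$ and nonincreasing in $\sigma$. It also satisfies
\begin{equation}\label{eq:nuupper}
\nu_\sigma\le\lambda,\qquad \sqrt\sigma\,\nu_\sigma^3\le\|g\|^2 .
\end{equation}

Algorithm \ref{alg} changes the NCN step in two ways. It chooses the truncation by \eqref{eq:self}, and it includes one backward step among the trial points. The eigendecomposition is computed once. Each pass through the loop then requires the solution of a monotone scalar equation and three function values.

\begin{algorithm}[ht]
\caption{Self-Truncated NCN Step}\label{alg}
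\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_k$ and a parameter $\sigma_0>0$. If $g=0$, return $x_{k+1}=x_k$ and $\nu_k=0$.
\STATE Compute an eigendecomposition of $H$ and set $\sigma=\sigma_0/2$.
\REPEAT
\STATE Double $\sigma$. Set $\nu_k=\nu_\sigma(x_k)$, $m=\sqrt\sigma\,\nu_k$ and $d=-|H|_m^{-1}g$.
\STATE Let $x_{k+1}$ minimize $f$ among $x_k+d$, $x_k+d/3$ and $x_k-d$.
\UNTIL{$f(x_{k+1})\le f(x_k)-\nu_k^2/5$}
\end{algorithmic}
\end{algorithm}

A \emph{run} is a sequence generated by repeating this step, and $\nu_k$ always denotes the accepted value. For any sequence we write $\Delta_k=f(x_k)-f(x_{k+1})$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Escape and convergence at arbitrary critical points}
We replace nondegeneracy by analyticity.

\begin{assumption}\label{ass}
The function $f$ is real analytic on $\R^n$, and $\B$ is a closed ball that contains a critical point of $f$.
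\end{assumption}

Let $V=\{f(x):x\in\B,\ \nabla f(x)=0\}$ be the set of critical values in $\B$. It is classical that $V$ is finite, and the proof of the next theorem recovers this fact. The critical points themselves may be nonisolated and degenerate to any order.

\begin{theorem}\label{thm:ineq}
Under Assumption \ref{ass}, for every $\sigma>0$ there are $c>0$ and $\theta\in(1/2,2/3)$ such that
\begin{equation}\label{eq:ineq}
\lambda(x)\ \ge\ \nu_\sigma(x)\ \ge\ c\,\dist(f(x),V)^{\theta}\qquad\text{for all }x\in\B .
\end{equation}
No single exponent $\theta<2/3$ serves for all polynomials in two variables, even for $\lambda$ and even at points where the Hessian is positive definite.
\end{theorem}

A small enough ball around a critical point $x_c$ has $V=\{f(x_c)\}$. Since $\theta<2/3$, shrinking the ball absorbs the constant and gives \eqref{eq:headline}. This is a nonconvex counterpart of the bound $f-\min f\le\lambda^2$, which holds for self-concordant functions when $\lambda$ is small \cite[Section 9.6.3]{bv}. Its algorithmic consequences are stated next.

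\begin{theorem}\label{thm:rate}
Under Assumption \ref{ass} there are $\chi\in(0,1/3)$ and $C$, depending on $f$, $\B$ and $\sigma_0$, such that every run has the following properties.
\begin{itemize}
\item[(a)] For every $\eps>0$, at most $C\eps^{-\chi}$ indices $k$ satisfy $x_k\in\B$ and $\dist(f(x_k),V)\ge\eps$.
\item[(b)] If the run stays in $\B$, then it has finite length and converges to a critical point $x_\infty$, and
$f(x_k)-f(x_\infty)=O(k^{-1/\chi})=o(k^{-3})$.
\item[(c)] If $x_k$ is close enough to a nondegenerate critical point, then $x_{k+1}=x_k-|H|^{-1}g$.
\end{itemize}
\end{theorem}

To read (a) as an escape time, take a ball around a saddle $x^\ddagger$ that contains no other critical value. Once an iterate satisfies $f(x_k)\le f(x^\ddagger)-\eps$, at most $C\eps^{-\chi}=o(\eps^{-1/3})$ later iterates lie in that ball, including those of any return visits. Some initial depth has to be assumed, because a degenerate saddle such as that of $x^3$ attracts an open set; see also the hardness result in \cite{ag}. By (c), the method takes the same step as NCN near nondegenerate critical points, so it keeps the exponential escape and the quadratic convergence established in \cite{pmr}.

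The adaptive truncation is needed for (a). On $f(x)=-x^N$ with a fixed $m$, NCN reduces to gradient descent near the origin and takes $\Omega(\eps^{-1+2/N})$ iterations to leave it.

The constants in Theorem \ref{thm:rate} may deteriorate as a saddle becomes flat. The next result is uniform over a family of objectives.

\begin{theorem}\label{thm:uniform}
Let $F$ be real analytic on $\R^n\times\R^l$, and let $\B\subset\R^n$ and $\A\subset\R^l$ be closed balls. There is a constant $C$, depending only on $F$, $\B$, $\A$ and $\sigma_0$, with the following property. For every $a\in\A$ and $\eps\in(0,1]$ there is a union $V_\eps$ of at most $C$ intervals, of total length at most $C\eps$, such that in every run on $f=F(\cdot,a)$ all but at most $C\eps^{-1/3}$ of the indices with $x_k\in\B$ satisfy
\begin{equation}\label{eq:uniform}
\nu_k\le\eps^{2/3}\qquad\text{and}\qquad f(x_k)\in V_\eps .
\end{equation}
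\end{theorem}

Here $a$ may collect the coefficients of a polynomial or the training data of a network with analytic activations. Whatever the conditioning, all but $O(\eps^{-1/3})$ of the iterations in $\B$ are spent on a bounded number of plateaus of height $O(\eps)$.

\subsection{An illustrative example}\label{sec:example}
On a quadratic saddle, the time that NCN takes to leave the unit box does not depend on the condition number \cite[Section 2.2]{pmr}. Let us bend the unstable direction along a circle:
\begin{equation}\label{eq:fgamma}
f_\gamma(x)=\tfrac14(\|x\|^2-1)^2+\tfrac\gamma2x_2^2,\qquad x=(x_1,x_2)\in\R^2 .
\end{equation}
Up to a constant, this is $\frac14\|xx^\top-A\|_F^2$ with $A=\operatorname{diag}(1,1-\gamma)$. It has a saddle at $(0,\sqrt{1-\gamma})$ with value below $\gamma/2$ and Hessian $\operatorname{diag}(-\gamma,2-2\gamma)$. The condition number is $\kappa\approx2/\gamma$.

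Heuristically, a tangent step of length $r$ gains about $\gamma r$ and loses about $r^4$ by leaving the circle, which limits $r$ to about $\gamma^{1/3}$. To turn this into a theorem we need a class of methods.

\begin{definition}[Admissible sequence]
Given $b\ge1$, a sequence is $b$-admissible if every step $s=x_{k+1}-x_k$ satisfies
\begin{equation}\label{eq:adm}
\min\big\{s^\top|\nabla^2f(x_k)|\,s,\ \|s\|^4\big\}\le b\,\Delta_k .
\end{equation}
\end{definition}

The standard Newton-type methods are admissible.
\begin{itemize}
\item An NCN step has $s^\top|H|s\le\eta^2\lambda_m^2\le\Delta_k/\alpha$, so $b=1/\alpha$ however $m$ is chosen at each iteration. In the same way, Algorithm \ref{alg} has $b=5$.
\item An exact trust region step solves $(H+\mu I)s=-g$ with $\mu\ge0$ and $H+\mu I\succeq0$. The predicted decrease is $\frac12s^\top(H+2\mu I)s\ge\frac12s^\top|H|s$. For cubic regularization the prediction is smaller by $\frac\mu3\|s\|^2$, and is still at least $\frac16s^\top|H|s$. If accepted steps realize a fraction $\alpha$ of the prediction, then $b=6/\alpha$ for any rule that updates the radius or the weight.
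\item Gradient descent with step size at most $1/M$ has $b=2$ when $M$ bounds the Hessian along the steps. The second term in \eqref{eq:adm} covers third-order methods that enforce a decrease proportional to $\|s\|^4$.
\end{itemize}

For the degenerate case we use, with $N\ge6$ even,
\begin{equation}
f_\pm(x)=\tfrac14(\|x\|^2-1)^2\pm\delta\sin^Nx_1 .
\end{equation}
The point $(0,1)$ is a saddle of $f_-$ and a minimizer of $f_+$, with value $0$ in both cases.

\begin{theorem}\label{thm:lower}
Fix $b\ge1$ and an even $N\ge6$, and let $\delta>0$ be small enough in terms of $b$ and $N$.
\begin{itemize}
\item[(a)] There is $c>0$, depending only on $b$, such that for $0<\gamma\le1/2000$ every $b$-admissible sequence for $f_\gamma$ with $f_\gamma(x_0)\le\gamma$ satisfies $\|x_k-x_0\|\le1/4$ for all $k\le c\gamma^{-1/3}$.
\item[(b)] There is $c>0$ such that the following holds for all small $\eps>0$. Every $b$-admissible sequence for $f_-$ that starts on the unit circle with $f_-(x_0)=-\eps$ satisfies $f_-(x_k)\ge-4^N\eps$ for all $k\le c\,\eps^{-\frac13+\frac4{3N}}$.
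\item[(c)] Fix $b'\ge1$, and let $x_0\ne(0,1)$ be a point of the unit circle close enough to $(0,1)$. There is $c>0$ such that every $b$-admissible sequence for $f_+$ that starts at $x_0$ and satisfies $\|\nabla f_+(x_k)\|^2\le b'\Delta_k$ has $f_+(x_k)\ge c\,k^{-\frac{3N}{N-4}}$ for all $k\ge1$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

The extra condition in (c) asks for a fixed fraction of the decrease of a gradient step. Algorithm \ref{alg} satisfies it by Lemma \ref{lem:step} and \eqref{eq:gnu} below. Letting $N\to\infty$ shows that the exponents $1/3$ and $3$ in Theorem \ref{thm:rate} are the best that hold for all analytic functions. Part (a) covers a full neighborhood of the saddle, so it also applies after a small random perturbation such as the one used in \cite{pmr}. It is consistent with the local theorem of that paper, whose neighborhood has radius $O(\gamma)$.

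\section{Convergence Analysis}\label{sec:analysis}
The analysis has two parts. We first show that each step decreases $f$ by a multiple of $\nu_k^2$ while $\sigma$ stays bounded. We then show that the decrement can be small only on a very short range of function values.

\begin{lemma}\label{lem:step}
The test in Algorithm \ref{alg} is passed whenever $D^4f(y)[u]^4\le\sigma$ for all unit vectors $u$ and all $y$ in the segment $[x_k-d,x_k+d]$. Moreover, there are $\bar\sigma$ and $C$ such that for $x_k\in\B$ the loop ends with $\sigma\le\bar\sigma$ and
\begin{equation}\label{eq:step}
\Delta_k\ge\nu_k^2/5,\qquad \nu_{\bar\sigma}(x_k)\le\nu_k\le C,\qquad \sigma_0\|x_{k+1}-x_k\|^4\le\nu_k^2 .
\end{equation}
These constants depend only on $\sigma_0$ and on bounds for the first four derivatives of $f$ within distance one of $\B$.
\end{lemma}
\begin{proof} See Appendix \ref{app:step}. \end{proof}

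The second part starts from two lower bounds on the decrement.

\begin{lemma}\label{lem:two}
For all $m>0$ and $u\in\R^n$,
\begin{align}
(g^\top u)^2&\le\lambda_m^2\;u^\top|H|_mu\le\lambda_m^2\big(\|u\|\,\|Hu\|+m\|u\|^2\big),\label{eq:cs}\\
\|g\|^2&\le\lambda_m^2\max\{\|H\|,m\}.\label{eq:gl}
\end{align}
\end{lemma}
\begin{proof}
The first inequality is Cauchy--Schwarz. The second follows from $|H|_m\preceq|H|+mI$ and $\|\,|H|u\|=\|Hu\|$. The third holds because the largest eigenvalue of $|H|_m$ is $\max\{\|H\|,m\}$.
\end{proof}

Fix $\sigma$, write $\nu=\nu_\sigma$, and take $m=\sqrt\sigma\nu$, which is bounded on $\B$ by \eqref{eq:nuupper}. Then \eqref{eq:gl} gives
\begin{equation}\label{eq:gnu}
\|\nabla f(x)\|\le C\nu(x)\qquad\text{for }x\in\B .
\end{equation}
Next let $z$ be a $C^1$ curve in $\B$ and let $G=\nabla f\circ z$. Since $G'=Hz'$, inequality \eqref{eq:cs} gives
\begin{equation}\label{eq:curve}
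|(f\circ z)'|^2\le\nu(z)^2\big(\|z'\|\,\|G'\|+\sqrt\sigma\,\nu(z)\|z'\|^2\big).
\end{equation}
Both bounds are trivial at critical points. The proofs below combine them as follows. Where $\nu$ is small, $G$ is small. A subanalytic function cannot oscillate, so $G'$ is small as well, and the right side of \eqref{eq:curve} is then of order $\nu^3$. The facts (F1)--(F3) that we use about subanalytic functions are stated in Appendix \ref{app:facts}.

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
Fix $v\in\R$ and a sign. We claim that for some $\theta<2/3$ and $c>0$,
\begin{equation}\label{eq:local}
\nu(x)\ge c\,y^\theta\qquad\text{whenever $x\in\B$, $f(x)=v\pm y$, and $y>0$ is small enough.}
\end{equation}
Since $f(\B)$ is an interval, the compact sets $\B\cap\{f=v\pm y\}$ are either empty for all small $y$ or nonempty for all small $y$. Only the second case needs proof.

By (F1) we can select a minimizer of $\nu$ on each of these sets as a subanalytic function of $y$. By (F2) there is an integer $p\ge1$ such that, after the substitution $y=t^p$, both the selected point $z(t)$ and the value $\nu(z(t))$ extend analytically to $t=0$. We have
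\[
(f\circ z)'(t)=\pm p\,t^{p-1}.
\]
Thus $z(t)$ is not critical for small $t>0$, and $\nu(z(t))=(c_0+o(1))t^j$ for some $c_0>0$ and some integer $j\ge0$.

The function $G(t)=\nabla f(z(t))$ is analytic at $0$, and it is $O(t^j)$ by \eqref{eq:gnu}. Therefore $G'(t)=O(t^{j-1})$. As $z'$ is bounded, \eqref{eq:curve} yields $t^{2p-2}=O(t^{3j-1})$ as $t\downarrow0$. Hence $3j-1\le2p-2$, that is,
\[
\frac jp\le\frac23-\frac1{3p}.
\]
Since $z(t)$ minimizes $\nu$ on its level, \eqref{eq:local} holds with $\theta=j/p$.

By \eqref{eq:local}, no real number is an accumulation point of the bounded set $V$, so $V$ is finite. Choose $\theta\in(1/2,2/3)$ above the finitely many exponents obtained for $v\in V$ and both signs. Then \eqref{eq:ineq} holds when $\dist(f(x),V)$ is below some $y_0>0$. The remaining points of $\B$ form a compact set on which $\nu$ is positive, so \eqref{eq:ineq} holds there after $c$ is reduced.

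For optimality, let $f(x)=\frac14h^2+x_1^N$ on $\R^2$, with $h=\|x\|^2-1$ and $N$ even. Approach the minimizer $(0,1)$ through the points with $x_1=t$ and $h=t^{2(N-1)/3}$, as $t\downarrow0$. At these points
\[
g=hx+Nh^{3/2}e_1,\qquad H\succeq hI+2xx^\top\succ0 .
\]
It follows that $x^\top H^{-1}x\le1/2$ and $e_1^\top H^{-1}e_1\le1/h$. Since $f\ge t^N$, we get
$\lambda\le(N+1)h\le(N+1)f^{\frac23(1-1/N)}$. The exponent tends to $2/3$ as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Apply Theorem \ref{thm:ineq} with $\sigma=\bar\sigma$ and set $\chi=2\theta-1\in(0,1/3)$. By \eqref{eq:step},
\begin{equation}\label{eq:gain}
\Delta_k\ge c\,\dist(f(x_k),V)^{1+\chi}\qquad\text{whenever }x_k\in\B .
\end{equation}

(a) The values whose distance to $V$ lies in $[y,2y)$ are covered by $2|V|$ intervals of length $y$. The objective never increases along a run. By \eqref{eq:gain}, each of these intervals therefore contains the values of at most $1+Cy^{-\chi}$ iterates from $\B$. Only $y\le\max_\B f-\min_\B f$ is relevant, so this count is at most $Cy^{-\chi}$. Summing over $y=2^i\eps$, $i\ge0$, proves (a).

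(b) The values $f(x_k)$ decrease to a limit $f_\infty$, which belongs to $V$ by \eqref{eq:gain}. From some index $k_0$ on, $E_k=f(x_k)-f_\infty$ equals $\dist(f(x_k),V)$. If $E_k>0$, part (a) with $\eps=E_k$ gives $k-k_0\le CE_k^{-\chi}$. Thus $E_k=O(k^{-1/\chi})$. By \eqref{eq:step} and H\"older's inequality,
\[
\sum_{k=K}^{2K-1}\|x_{k+1}-x_k\|\le C\sum_{k=K}^{2K-1}\Delta_k^{1/4}\le CK^{3/4}E_K^{1/4}=O\big(K^{(3-1/\chi)/4}\big).
\]
The exponent is negative, so the sum over $K=2^i$ is finite and the run converges. Its limit is critical by \eqref{eq:gnu}, because $\nu_{\bar\sigma}(x_k)\le\nu_k\to0$.

(c) As $x_k$ tends to a nondegenerate critical point, the truncation in the first pass tends to $0$ by \eqref{eq:nuupper}. Eventually $d=-|H|^{-1}g$ and $\nu_k^2\ge c\|d\|^2$. For $|\eta|\le1$ we then have
\[
f(x_k+\eta d)-f(x_k)=\nu_k^2\big(-\eta+\omega\eta^2/2+o(1)\big),\qquad \omega=d^\top Hd/\nu_k^2\in[-1,1].
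\]
At $\eta=1$ the expression $-\eta+\omega\eta^2/2$ is at most $-1/2$, and it is smaller by at least $2/9$ than at $\eta=1/3$ or $\eta=-1$. The unit step is therefore selected and accepted.
\end{proof}

Two examples show what the ingredients contribute. First, the absolute value cannot be replaced by a shift. For $f=x_1^N-x_2^2$ at $(t,0)$, any positive definite matrix $H+\mu I$ has $\mu>2$. The corresponding decrement is $O(f^{1-1/N})$, which is no better than the gradient.

Second, \eqref{eq:gain} fails without the backward step. For $f=x_1^{10}+x_1^9x_2-x_2^3$ at $(t,0)$ with small $t>0$, we have $\|H\|=O(t^8)$ and $m\ge ct^6$, so $d$ is a positive multiple of $-(10,1)$. For $y\ge0$,
\[
f(t-10y,-y)\ge t^{10}-101t^9y+y^3 .
\]
Every forward step thus gains at most $O(t^{27/2})=o(f^{4/3})$.

The uniform result requires a version of Theorem \ref{thm:ineq} that does not single out a critical value. It bounds the range of values on which the decrement is small.

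\begin{proposition}\label{prop:sard}
Let $F$, $\B$ and $\A$ be as in Theorem \ref{thm:uniform}, and let $\sigma>0$. There is $C$ such that for all $a\in\A$ and $\ell>0$, with $f=F(\cdot,a)$, the set
\[
W(\ell)=\{f(x):x\in\B,\ \nu_\sigma(x)\le\ell\}
\]
is a union of at most $C$ intervals, possibly points, each of length at most $C\ell^{3/2}$.
\end{proposition}
\begin{proof} See Appendix \ref{app:sard}. \end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
By compactness, the constants of Lemma \ref{lem:step} can be chosen independently of $a\in\A$. Apply Proposition \ref{prop:sard} with $\sigma=\bar\sigma$ and set $V_\eps=W(\eps^{2/3})$. Since $\nu_{\bar\sigma}(x_k)\le\nu_k$, the first condition in \eqref{eq:uniform} implies the second.

Consider the iterates in $\B$ with $\ell<\nu_k\le2\ell$. Their values lie in $W(2\ell)$ and differ from each other by at least $\ell^2/5$. There are thus at most $C(1+\ell^{-1/2})$ of them. Since $\nu_k\le C$, only bounded $\ell$ occur, and the count is at most $C\ell^{-1/2}$. The sum over $\ell=2^i\eps^{2/3}$, $i\ge0$, is at most $C\eps^{-1/3}$.
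\end{proof}

\section{Matrix Factorization}\label{sec:mf}
Matrix factorization is the test problem of \cite{pmr}. In the symmetric rank-one case, Lemma \ref{lem:two} gives constants that do not depend on the dimension. Let $A\succeq0$ be an $n\times n$ matrix whose two largest eigenvalues are $1$ and $1-\gamma$, and let $B=I-A$. After its minimum is subtracted, the objective $\frac14\|xx^\top-A\|_F^2$ becomes
\begin{equation}\label{eq:mf}
f(x)=\tfrac14h^2+\tfrac12x^\top Bx,\qquad h=\|x\|^2-1 .
\end{equation}
The critical points are the origin and scaled eigenvectors of $A$. The two lowest critical values are the minimum $0$ and the saddle value $f^\ddagger=\gamma/2-\gamma^2/4$.

\begin{theorem}\label{thm:mf}
Let $0<\gamma\le1/8$ and $0<\eps<f^\ddagger/2$. A run on \eqref{eq:mf} with $f(x_0)\le f^\ddagger-\eps$ reaches $f(x_k)\le\eps$ within
\[
C\big(\gamma^{-1/3}+\log(1/\eps)\big)
\]
iterations, where $C$ depends only on $\sigma_0$.
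\end{theorem}
\begin{proof}
Let $x=x_k$ satisfy $0<f(x)<f^\ddagger$, and put $\nu=\nu_k$ and $D=f^\ddagger-f(x)$. We have
\[
g=hx+Bx,\qquad H=hI+B+2xx^\top,\qquad |h|\le1/2,\qquad \|H\|\le5 .
\]
Since $D^4f[u]^4=6$ for unit $u$, the accepted $\sigma$ is at most $\max\{\sigma_0,12\}$. Hence $m\le C\nu$. Also $\nu^2\le5f(x)\le1$, so \eqref{eq:gl} gives $\|g\|\le C\nu$.

Let $e$ be a unit top eigenvector of $A$, and set $u=x/\|x\|$ and $\tau=u^\top Bu\in[0,1]$. The function $\psi(\tau)=\tau/2-\tau^2/4$ is increasing on $[0,1]$ with slope at most $1/2$, and
\[
f(x)=\tfrac14(h+\tau)^2+\psi(\tau),\qquad f^\ddagger=\psi(\gamma),\qquad g^\top u=\|x\|(h+\tau).
\]
Thus $\tau<\gamma$ and $|h+\tau|\le C\nu$. Using also $\tau\ge\gamma(1-(e^\top u)^2)$ and $\|x\|^2\ge1/2$, we obtain
\begin{equation}\label{eq:mf1}
|h|\le\gamma+C\nu,\qquad f(x)\le C\nu^2+\tau/2,\qquad D\le(\gamma-\tau)/2\le\gamma(e^\top x)^2 .
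\end{equation}

We apply \eqref{eq:cs} to $w=e-(e^\top u)u$. This vector is orthogonal to $x$. Since $Be=0$, it satisfies
\[
\|w\|^2\le\tau/\gamma,\qquad w^\top Bw\le\tau,\qquad g^\top w=-\tau\,e^\top x .
\]
From $H\succeq-|h|I$ we get $|H|_m\preceq H+(2|h|+m)I$. Therefore
\[
\tau^2(e^\top x)^2\le\nu^2\Big(\tau+(3|h|+m)\frac\tau\gamma\Big)\le C\nu^2\,\frac{\tau(\gamma+\nu)}\gamma .
\]
With \eqref{eq:mf1} this gives $\tau D\le C\nu^2(\gamma+\nu)$, and then $f(x)D\le C\nu^2(\gamma+\nu)$.

Let $P=\min\{f(x),D\}$. Since $f(x)D\ge Pf^\ddagger/2\ge\gamma P/5$, we conclude that
\begin{equation}\label{eq:mf2}
5\Delta_k\ge\nu_k^2\ge c\min\{P,(\gamma P)^{2/3}\}.
\end{equation}
The values with $y\le P<2y$ form at most two intervals of length at most $y$. By \eqref{eq:mf2}, they are taken by at most $C(1+y^{1/3}\gamma^{-2/3})$ iterates. Summing over $y=2^i\eps\le\gamma$ completes the proof.
\end{proof}

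By Theorem \ref{thm:lower}(a), the term $\gamma^{-1/3}$ is unavoidable already for $n=2$. The same example shows that the count in Theorem \ref{thm:uniform} is sharp. Start a run on \eqref{eq:fgamma} at $(1,1)/\sqrt2$, where $f_\gamma=\gamma/4$. The first $c\gamma^{-1/3}$ iterates stay within distance $1/4$ of this point, so they have $P\ge\gamma/10$. By \eqref{eq:mf2} they satisfy $\nu_k\ge c\gamma^{2/3}$. All of them violate \eqref{eq:uniform} when $\eps$ is a small multiple of $\gamma$.

\section{Conclusion}
The absolute Hessian provides a function-independent rate in two regimes.
\begin{itemize}
\item[\bf(i)] Close to a nondegenerate saddle, the escape is exponential \cite{pmr}.
\item[\bf(ii)] On a fixed neighborhood of an arbitrary analytic saddle, the escape from depth $\eps$ takes $o(\eps^{-1/3})$ iterations. No admissible method has a better exponent on all analytic functions.
\end{itemize}
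These results have limits. The constants in Theorems \ref{thm:ineq}--\ref{thm:uniform} are not explicit and may grow quickly with the dimension. An upper bound in terms of the condition number has been proved here only for rank-one factorization. The lower bounds apply to admissible descent methods and are not oracle lower bounds. It is open whether a nonmonotone use of the PT-inverse can restore a polylogarithmic escape time at every analytic saddle.

\appendix
\section{Consequences of analyticity}\label{app:facts}
In this paper \emph{subanalytic} means globally subanalytic, that is, definable in the o-minimal structure $\R_{\rm an}$ \cite{vdd,vdm}. This class of sets contains the semialgebraic sets and the graphs of analytic functions on Euclidean space restricted to closed balls. It is closed under Boolean operations, products and projections. A map is subanalytic if its graph is. We use the following standard facts from \cite{vdd,vdm}.
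\begin{itemize}
\item[(F1)] \emph{Choice.} If $S\subset\R^i\times\R^j$ is subanalytic, there is a subanalytic map that assigns to each $a$ in the projection of $S$ a point $z$ with $(a,z)\in S$.
\item[(F2)] \emph{Puiseux expansion.} If $\varphi:(0,y_0)\to\R^j$ is bounded and subanalytic, there is an integer $p\ge1$ such that $\varphi(t^p)$ agrees, for small $t>0$, with a function analytic at $t=0$.
\item[(F3)] \emph{Uniform monotonicity.} Let $\varphi(a,y)$ be a subanalytic map, with $y$ scalar. There is $J$ such that for every $a$ the domain of $\varphi(a,\cdot)$ is a union of at most $J$ points and open intervals, and on each of these intervals all coordinates of $\varphi(a,\cdot)$ are $C^1$ and monotone.
\end{itemize}
The last fact combines the monotonicity theorem with the uniform bound on the number of components in a subanalytic family.

The decrement $\nu_\sigma$ is a semialgebraic function of $(g,H)$. Indeed, for $g\ne0$ the equation $\nu_\sigma=\nu$ says that $\nu>0$ and that there are an orthogonal $Q$ and a diagonal $\Lambda$ with
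\[
H=Q\Lambda Q^\top,\qquad \nu^2=\sum_i\frac{(Q^\top g)_i^2}{\max\{|\Lambda_{ii}|,\sqrt\sigma\nu\}} .
\]
Hence $\nu_\sigma$ is subanalytic on $\B$. In the setting of Theorem \ref{thm:uniform} it is subanalytic jointly in $(x,a)\in\B\times\A$.

\section{Proof of Lemma \ref{lem:step}}\label{app:step}
Assume $g\ne0$ and consider one pass through the loop, with $\nu=\nu_\sigma(x_k)$. We have $g^\top d=-\nu^2$ and $d^\top Hd\le d^\top|H|_md=\nu^2$. Moreover $m\|d\|^2\le\nu^2$ and $m^2=\sigma\nu^2$, so
\begin{equation}\label{eq:d4}
\sigma\|d\|^4\le\nu^2 .
\end{equation}
Let $\phi(\eta)=f(x_k+\eta d)-f(x_k)$ and $T=D^3f(x_k)[d]^3/6$. Under the stated bound on the fourth derivative, Taylor's theorem gives
\[
\phi(\eta)\le\nu^2\Big(-\eta+\frac{\eta^2}2+\frac{\eta^4}{24}\Big)+T\eta^3\qquad\text{for }|\eta|\le1 .
\]
The unknown term $T$ cancels in the following average:
\[
\min\{\phi(1/3),\phi(-1)\}\le\frac{27\phi(1/3)+\phi(-1)}{28}\le-\frac{107}{504}\nu^2\le-\frac{\nu^2}5 .
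\]
Thus the test is passed.

By \eqref{eq:d4} and \eqref{eq:nuupper} we have $\|d\|\le(\|g\|/\sigma)^{1/3}$. Let $L$ bound both $\|\nabla f\|$ and the norm of $D^4f$ within distance one of $\B$. If $\sigma\ge L$, then $\|d\|\le1$ and the test is passed. We may therefore take $\bar\sigma=\max\{\sigma_0,2L\}$.

The first inequality in \eqref{eq:step} is the test itself. The bounds on $\nu_k$ follow from the monotonicity of $\nu_\sigma$ in $\sigma$ and from \eqref{eq:nuupper}. The last inequality follows from \eqref{eq:d4}. \qed

\section{Proof of Proposition \ref{prop:sard}}\label{app:sard}
By (F1) there is a subanalytic map $z(a,\ell,y)$, defined for $y\in W(\ell)$, such that
\[
z\in\B,\qquad F(z,a)=y,\qquad \nu_\sigma(z)\le\ell .
\]
Let $G=\nabla_xF(z,a)$. Apply (F3) to the map $(z,G)$ with parameters $(a,\ell)$. It splits $W(\ell)$ into at most $J$ points and open intervals, where $J$ does not depend on $a$ or $\ell$.

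Let $Y$ be one of these intervals. The coordinates of $z$ and $G$ are $C^1$ and monotone on $Y$. Moreover $\|G\|\le C\ell$ by \eqref{eq:gnu}, whose constant is uniform in $a\in\A$. Hence
\[
\int_Y\|z'\|\,dy\le n\operatorname{diam}\B,\qquad \int_Y\|G'\|\,dy\le2nC\ell .
\]
Since $(f\circ z)'=1$, inequality \eqref{eq:curve} gives
\[
1\le\ell\,\|z'\|^{1/2}\|G'\|^{1/2}+\sigma^{1/4}\ell^{3/2}\|z'\|\qquad\text{on }Y.
\]
Integrating over $Y$ and using Cauchy--Schwarz, we obtain
\[
|Y|\le\ell\Big(\int_Y\|z'\|\Big)^{1/2}\Big(\int_Y\|G'\|\Big)^{1/2}+\sigma^{1/4}\ell^{3/2}\int_Y\|z'\|\le C\ell^{3/2}.
\]
This proves the proposition. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
All three functions have the form $f=\frac14h^2+q$ with $h=\|x\|^2-1$. We first bound the length of a single step.

\begin{lemma}\label{lem:valley}
Let $0<\rho\le1/10$, and suppose that $\|\nabla q\|\le\rho^3$ and $\|\nabla^2q\|\le\rho^2$ on a convex set $U$. If $x_k,x_{k+1}\in U$, $|h(x_k)|\le1/2$ and \eqref{eq:adm} holds, then
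\[
\|x_{k+1}-x_k\|\le10\max\{\rho,(b\Delta_k)^{1/4}\}.
\]
\end{lemma}
\begin{proof}
Write $x=x_k$, $h=h(x)$, $s=x_{k+1}-x_k$ and $r=\|s\|$, and suppose that the bound fails. Then $\rho<r/10$ and $b\Delta_k<10^{-4}r^4$. By \eqref{eq:adm}, this forces $s^\top|H|s\le10^{-4}r^4$.

Here $H=hI+2xx^\top+\nabla^2q$, so $\|H\|\le4$ and $x^\top|H|x\le6$. Consequently
\[
|x^\top Hs|\le(x^\top|H|x)^{1/2}(s^\top|H|s)^{1/2}\le0.025\,r^2 .
\]
On the other hand, $x^\top Hs=(2+3h)\,x^\top s+x^\top\nabla^2q\,s$. We have $2+3h\ge1/2$, and the last term has modulus at most $\frac54\rho^2r\le0.0125\,r^2$. Thus $|x^\top s|\le0.1\,r^2$.

The identity $s^\top Hs=hr^2+2(x^\top s)^2+s^\top\nabla^2q\,s$ now gives
\[
|h|\le(10^{-4}+0.02+0.01)\,r^2\le0.04\,r^2 .
\]
It follows that $h(x+s)=h+2x^\top s+r^2\ge\frac34r^2$. Therefore
\[
f(x+s)-f(x)\ge\tfrac14\big(\tfrac9{16}-0.0016\big)r^4-\rho^3r>0 .
\]
This contradicts $\Delta_k\ge0$, which is implied by \eqref{eq:adm}.
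\end{proof}

If the lemma applies to the $K$ steps from $x_i$ to $x_{i+K}$, H\"older's inequality yields
\begin{equation}\label{eq:travel}
\|x_{i+K}-x_i\|\le10K\rho+10K^{3/4}\big(b\,(f(x_i)-f(x_{i+K}))\big)^{1/4}.
\end{equation}

\medskip\noindent\emph{Part (a).}
All iterates have $0\le f_\gamma\le\gamma$, and hence $|h|\le1/2$. Take $U=\{\|x\|\le2\}$ and $\rho=(2\gamma)^{1/3}\le1/10$. Then \eqref{eq:travel} gives
\[
\|x_k-x_0\|\le13\,k\gamma^{1/3}+10\,b^{1/4}(k\gamma^{1/3})^{3/4}.
\]
This is at most $1/4$ when $k\gamma^{1/3}$ is below a constant that depends only on $b$.

\medskip\noindent\emph{A common estimate for (b) and (c).}
Now $q=\pm\delta\sin^Nx_1$. On the strip $U_t=\{x:|x_1|\le t\}$ we have
\[
|q|\le\delta t^N,\qquad \|\nabla q\|\le\delta Nt^{N-1},\qquad \|\nabla^2q\|\le\delta N^2t^{N-2}.
\]
Set $\rho(t)=\rho_0t^{(N-1)/3}$, with $\rho_0$ so small that $10\rho(t)\le t/4$ for $0<t\le2$. Since $N>4$, every small enough $\delta\le1/32$ has the following two properties for all $0<t\le2$. The hypotheses of Lemma \ref{lem:valley} on $q$ hold on $U_t$ with $\rho=\rho(t)$, and $10(5b\delta t^N)^{1/4}\le t/4$.

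All iterates satisfy $f\le\delta$, so $h^2\le8\delta\le1/4$. Let $t_k$ be the modulus of the first coordinate of $x_k$. Then $t_k\le5/4$, and so $\sin t_k\ge t_k/2$. Suppose that $t_0>0$ and that
\begin{equation}\label{eq:inv}
f(x_k)\le4\delta t_k^N\qquad\text{for all }k .
\end{equation}
With $t=\max\{t_k,t_{k+1}\}$ we then have $\Delta_k\le5\delta t^N$, and Lemma \ref{lem:valley} gives $\|x_{k+1}-x_k\|\le t/4$. Thus all $t_k$ are positive and $3/4\le t_{k+1}/t_k\le4/3$.

Let $0<\tau\le1/2$, and suppose that $t_k$ passes from $(0,\tau]$ to $[2\tau,\infty)$ or in the opposite direction. By the bound on the ratios, this passage contains $K$ consecutive steps whose endpoints all lie in $U_{3\tau}$ and whose total displacement is at least $\tau$. By \eqref{eq:inv}, these steps decrease $f$ by at most $5\delta(3\tau)^N$. Inequality \eqref{eq:travel} gives $\tau\le CK\tau^{(N-1)/3}+CK^{3/4}\tau^{N/4}$. One of the two terms is at least $\tau/2$, and in either case
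\begin{equation}\label{eq:cross}
K\ge c\,\tau^{-(N-4)/3}.
\end{equation}

\medskip\noindent\emph{Part (b).}
Condition \eqref{eq:inv} holds because $f_-(x_k)<0$. Take $\tau=t_0$, so that $\delta(\tau/2)^N\le\eps\le\delta\tau^N$. By \eqref{eq:cross}, we have $t_k<2\tau$ for all $k\le c\,\eps^{-(N-4)/(3N)}$. For these $k$, $f_-(x_k)\ge-\delta(2\tau)^N\ge-4^N\eps$.

\medskip\noindent\emph{Part (c).}
We show by induction that $q(x_k)\ge f_+(x_k)/4>0$, which implies \eqref{eq:inv}. This holds at $k=0$ because $h(x_0)=0$. Assume it at $k$, and put $E=f_+(x_k)$. Since $E\le f_+(x_0)$, the choice of $x_0$ makes $E$ as small as we need.

Both $x_k$ and $x_{k+1}$ have $q\le E$, so they lie in $U_t$ with $t=2(E/\delta)^{1/N}$. Lemma \ref{lem:valley} gives $\|x_{k+1}-x_k\|=O(E^{1/4})$. Hence
\[
|q(x_{k+1})-q(x_k)|=O(E^{1-1/N+1/4})=o(E),
\]
with constants that do not depend on $k$. There are two cases.
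\begin{itemize}
\item If $q(x_k)\ge E/2$, then $q(x_{k+1})\ge E/4\ge f_+(x_{k+1})/4$.
\item Otherwise $h(x_k)^2>2E$, and $\|\nabla f_+(x_k)\|\ge|h(x_k)|\,\|x_k\|-O(E^{1-1/N})\ge\sqrt E$. It follows that $f_+(x_{k+1})\le(1-1/b')E$. Thus $q(x_{k+1})\ge E/4-o(E)\ge f_+(x_{k+1})/4$.
\end{itemize}
In both cases $q(x_{k+1})>0$, and the induction is complete.

Finally, if $t_k\le t_0/2$, then \eqref{eq:cross} with $\tau=t_k$ gives $t_k\ge c\,k^{-3/(N-4)}$. After reducing $c$, the same bound holds when $t_k>t_0/2$. Therefore $f_+(x_k)\ge\delta(t_k/2)^N\ge c\,k^{-3N/(N-4)}$ for all $k\ge1$. \qed

\begin{thebibliography}{99}\small
\bibitem{ag} A. Anandkumar and R. Ge, Efficient approaches for escaping higher order saddle points in non-convex optimization, COLT, 2016.
\bibitem{ab} H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Math. Program., 116 (2009).
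\bibitem{bv} S. Boyd and L. Vandenberghe, Convex Optimization, Cambridge University Press, 2004.
\bibitem{cdhs} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions, ICML, 2017.
\bibitem{cgt} C. Cartis, N. I. M. Gould, and Ph. L. Toint, Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization, arXiv:1709.07180, 2017.
\bibitem{dk} D. D'Acunto and K. Kurdyka, Explicit bounds for the \L ojasiewicz exponent in the gradient inequality for polynomials, Ann. Polon. Math., 87 (2005).
\bibitem{dauphin} Y. Dauphin, R. Pascanu, C. Gulcehre, K. Cho, S. Ganguli, and Y. Bengio, Identifying and attacking the saddle point problem in high-dimensional non-convex optimization, NIPS, 2014.
\bibitem{ddj} D. Davis, D. Drusvyatskiy, and L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791, 2024.
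\bibitem{dg} N. Doikov and G. N. Grapiglia, On the complexity of lower-order implementations of higher-order methods, arXiv:2510.07992, 2025.
\bibitem{dmn} N. Doikov, K. Mishchenko, and Yu. Nesterov, Super-universal regularized Newton method, SIAM J. Optim., 34 (2024).
\bibitem{vdd} L. van den Dries, A generalization of the Tarski--Seidenberg theorem, and some nondefinability results, Bull. Amer. Math. Soc., 15 (1986).
\bibitem{vdm} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J., 84 (1996).
\bibitem{jarre} F. Jarre, On Nesterov's smooth Chebyshev--Rosenbrock function, Optim. Methods Softw., 28 (2013).
\bibitem{kurdyka} K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier, 48 (1998).
\bibitem{loj} S. \L ojasiewicz, Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels, in Les \'Equations aux D\'eriv\'ees Partielles, CNRS, Paris, 1963.
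\bibitem{nn} Y. Nabou and I. Necoara, Regularized higher-order Taylor approximation methods for nonlinear least-squares, arXiv:2503.02370, 2025.
\bibitem{superfast} Yu. Nesterov, Superfast second-order methods for unconstrained convex optimization, J. Optim. Theory Appl., 191 (2021).
\bibitem{np} Yu. Nesterov and B. T. Polyak, Cubic regularization of Newton method and its global performance, Math. Program., 108 (2006).
\bibitem{nw} J. Nocedal and S. J. Wright, Numerical Optimization, 2nd ed., Springer, 2006.
\bibitem{pmr} S. Paternain, A. Mokhtari, and A. Ribeiro, A Newton-based method for nonconvex optimization with fast evasion of saddle points, SIAM J. Optim., 29 (2019); arXiv:1707.08028.
\bibitem{rosenbrock} H. H. Rosenbrock, An automatic method for finding the greatest or least value of a function, Comput. J., 3 (1960).
\bibitem{sb} C. Simpson and S. Becker, Regularized saddle-free Newton: a globally convergent and efficient non-convex Newton method, arXiv:2612.15946, 2026.
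\bibitem{truong} T. T. Truong, T. D. To, H.-T. Nguyen, T. H. Nguyen, H. P. Nguyen, and M. Helmy, A fast and simple modification of Newton's method helping to avoid saddle points, arXiv:2006.01512, 2020.
\bibitem{yomdin} Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Math. Ann., 264 (1983).
\bibitem{zwl} Y. Zhou, Z. Wang, and Y. Liang, Convergence of cubic regularization for nonconvex optimization under K\L\ property, arXiv:1808.07382, 2018.
\end{thebibliography}

\end{document}
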